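# Sign Restrictions in a Nonlinear World: The Exact Identified Set When Other Shocks Cannot Mimic the Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign restrictions are widely used to identify structural shocks, typically in linear models. I derive their exact identified set in a nonparametric model with any number of shocks, assuming that the restricted variables have a density and that other shocks cannot mimic the sign pattern of the shock of interest. The set is indexed by a share function, which records how much of a change in the shock shows up in each restricted variable. Every share function is compatible with every such data distribution, and it determines the shock uniquely through a concave program. In particular, every joint density of price and quantity is generated by an essentially unique monotone supply-and-demand system with two independent shocks and a prescribed pass-through function. With Gaussian innovations, the identified set for relative impact responses is the same as in the linear model under the same restrictions.

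## 1 Introduction

Economic theory often predicts the direction in which a shock moves observed variables. Demand shocks move price and quantity together, and a monetary tightening raises interest rates while lowering inflation and output. Following Leamer (1981) and Uhlig (2005), applied researchers use such predictions to identify shocks that they cannot measure.

The predictions involve no functional form, but their implementation does: one searches over the rotations of a linear model. Kolesár and Plagborg-Møller (2025), henceforth KP, show that reliance on linearity can be costly. Projections onto observed shocks keep a causal interpretation under nonlinearity, while identification via heteroskedasticity or non-Gaussianity breaks down. They leave sign restrictions as an open question. What do sign restrictions identify when there are no rotations to search over?

This paper gives an exact answer for sign patterns that are distinctive, meaning that the shock of interest produces the pattern and other shocks cannot mimic it. The restricted variables must have a conditional density. The model may otherwise be nonseparable, nonsmooth, and driven by arbitrarily many shocks.

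The role of the rotation passes to a *share function*. The sign restrictions imply that the shock is a monotone function of the observables. The chain rule then splits a change in the shock into nonnegative shares, one for each restricted variable. Proposition 1, the main result, shows that for every data distribution and every share function there exists a model satisfying the restrictions, and that all such models have the same shock. Letting the shares vary traces out the identified set. Fixing them point-identifies the nonlinear average response at all horizons, without proxies, volatility regimes, or timing assumptions.

The result is sharpest for the problem of Working (1927). With one supply shock and one demand shock, the usual sign pattern is automatically distinctive, and the share is the pass-through rate of a small tax. Proposition 3 shows that every density of price and quantity, combined with every pass-through function, arises from essentially one monotone market. The data thus say nothing about pass-through, and pass-through is the only thing they leave undetermined.

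Three further findings bear on practice. First, the error in the shock is at most twice the Hellinger error in the shares and the data distribution, in any dimension. Second, under a condition on the reduced form that Gaussian innovations satisfy, the conventional identified set contains the true relative average impact responses. Third, given the shares, the shock can be estimated with a finite-sample guarantee that requires no model of the other equations.

The analysis has limitations. Shares must come from outside the data. The models I construct are monotone but may have jumps. Mass points, such as a binding zero lower bound, are excluded. Outside the supply-and-demand case, the restrictions concern a single shock.

**Literature.** Duffy and Mavroeidis (2026), building on Matzkin (2008), show that nonlinear structural vector autoregressions (VARs) are identified up to an orthogonal matrix when current variables, lags, and shocks enter additively and the lags provide enough variation. Sign restrictions then operate as in the linear case. Virolainen (2026) identifies smooth invertible models whose shock distributions shift with an observed variable. I use neither separability nor shifters. Manski (1997) and Okumura (2011) derive nonparametric bounds from the slopes of demand or supply, and Read (2026) studies what slope restrictions reveal in linear models. Wolf (2020) shows that sign restrictions mislead when other shocks can masquerade as the shock of interest. My second identifying assumption rules this out.

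The mathematical antecedents are mostly discrete. Csiszár et al. (1990) prove an entropy-splitting theorem that applies to the chains and antichains of a finite partial order; see also Kahn and Kim (1995). Closest is Abrams and Kenyon (2017), who maximize a weighted sum of log increments on a finite graph and obtain a planar continuum limit with equal weights. Propositions 1 and 3 are continuum counterparts for arbitrary densities and weights, the former in any dimension. The uniqueness argument is the one used for log-optimal portfolios (Kardaras, 2010). The longest-path construction resembles the width functions of Alberti, Csörnyei, and Preiss (2005).

**Outline.** Section 2 sets up the model. Section 3 derives the identified set, and Section 4 treats supply and demand. Section 5 discusses linear procedures and estimation. Section 6 concludes. Proofs are in the appendix.

## 2 Nonparametric framework for sign restrictions

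### 2.1 Model

The researcher observes restricted variables $Y_t\in\mathbb R^n$, predetermined controls $W_t$, and unrestricted scalar outcomes $Z_{t+h}$, $h\ge0$. The controls may be the entire observed past. I drop the time subscript until Section 5.2. Throughout, $Y$ has a conditional Lebesgue density $f(y\mid w)$ given $W=w$.

As in KP, the data are generated by

$$
Y=\psi(X,W,U),\qquad Z_h=\phi_h(X,W,U),\qquad X\perp\!\!\!\perp (W,U). \tag{1}
$$

The scalar shock $X$ is latent and continuously distributed, and I normalize it to be uniform on $(0,1)$. All other shocks are collected in $U$. The variables $W$ and $U$ take values in Polish spaces, and $\psi$ and $\phi_h$ are unknown Borel functions. The object of interest is the average structural function

$$
\Psi_h(x)\equiv E[\phi_h(x,W,U)]=E[Z_h\mid X=x],
$$

which is defined for almost every $x$ when $Z_h$ is integrable.

A sign pattern is a cone $\mathcal C=\{\sum_{j=1}^N r_jc_j: r_j\ge0\}$. The generators $c_j$ are nonzero and span $\mathbb R^n$, and $\mathcal C$ contains no line. In the leading case, the $c_j$ are the $n$ unit vectors, and each variable is signed so that the shock raises it. Other cones accommodate ranking restrictions and elasticity bounds.

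Call (1) a *sign-restricted model* if

$$
\psi(x',w,u)-\psi(x,w,u)\in\mathcal C\quad\text{whenever }x'\ge x, \tag{2}
$$

$$
\psi(x',w,u')-\psi(x,w,u)\in\operatorname{int}\mathcal C\quad\text{only if }x'\ge x, \tag{3}
$$

for all $x,x'\in(0,1)$ and all $(w,u),(w,u')$ in a set of probability one.

Condition (2) says that an increase in the shock produces the pattern. Condition (3) says that when the shock falls, no movement in the other shocks can produce the pattern strictly. Condition (2) alone has little content. If the observables are jointly normal with nonsingular variance, any vector of responses, once scaled down enough, is the effect of some independent shock.

### 2.2 Shares

**Review of linear identification.** Suppose $Y$ is an invertible linear function of $n$ shocks with full support, and $\mathcal C$ is the positive orthant. Let $b$ be the impact effect of a unit-variance shock $\varepsilon$. Then $\varepsilon=a'Y$ with $a=\operatorname{Var}(Y)^{-1}b$. Condition (2) is $b\ge0$. Condition (3) is $a\ge0$, a restriction on the structural equation of the kind used by Arias, Caldara, and Rubio-Ramírez (2019). Since $a'b=1$, the products $a_jb_j$ are nonnegative and sum to one.

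**Nonparametric version.** Let $\mathcal G$ be the class of Borel functions $K(y,w)$ with values in $[0,1]$ such that $K(y+c,w)\ge K(y,w)$ for all $c\in\mathcal C$. These functions are differentiable at almost every $y$. Write $\partial_jK\equiv c_j'\nabla_yK$, set to zero where $K$ is not differentiable.

By (2), the marginal effect of the shock exists almost surely and lies in $\mathcal C$. Write it as

$$
\partial_x\psi(X,W,U)=\sum_j\theta_jc_j,
$$

where the $\theta_j\ge0$ are Borel functions of $(X,W,U)$.

**Lemma 1.** *In every sign-restricted model there exists $G\in\mathcal G$ such that $X=G(Y,W)$ almost surely. The random variables*

$$
\Lambda_j\equiv\theta_j\,\partial_jG(Y,W)
$$

*are almost surely nonnegative, sum to one, and do not depend on the choice of $G$.*

Thus the shock can be recovered from the observables, although invertibility was not assumed. Define the *share function* $\lambda=(\lambda_1,\dots,\lambda_N)$ by

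$$
\lambda_j(y,w)\equiv E[\Lambda_j\mid Y=y,W=w].
$$

It takes values in the unit simplex. If $N>n$, the $\theta_j$ need not be unique, and each choice gives a share function of the model.

**Example 1.** Let $Y$ consist of the policy rate, minus inflation, and minus output. Suppose the rate equals a nonlinear rule, increasing in inflation and output, plus a shock. Then (3) holds, and (2) is the textbook response to a tightening. The first share is the equilibrium change in the rate per unit shift of the rule. The other two are the parts of the shift that are undone by the central bank's reactions to inflation and to output. ∎

## 3 The identified set

### 3.1 Existence and uniqueness

**Proposition 1.** *Fix any distribution of $(Y,W,(Z_h)_{h\ge0})$ such that $Y$ has a conditional density given $W$. Fix any Borel function $\lambda(y,w)$ with values in the unit simplex of $\mathbb R^N$.*

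*(i) There exists a sign-restricted model that generates this distribution and has share function $\lambda$.*

*(ii) There is a function $G_\lambda\in\mathcal G$, determined by $\lambda$ and the distribution of $(Y,W)$, such that $X=G_\lambda(Y,W)$ almost surely in every such model.*

*(iii) For every $K\in\mathcal G$,*

$$
E\Big[\sum_j\lambda_j(Y,W)\log\frac{\partial_jK(Y,W)}{\partial_jG_\lambda(Y,W)}\Big]\le0,
$$

*with equality only if $K(Y,W)=G_\lambda(Y,W)$ almost surely. Terms with $\lambda_j=0$ are omitted.*

Every sign-restricted model has a share function, so the identified set follows at once.

**Corollary 1.** *Suppose also that the $Z_h$ are integrable. Under (1)–(3), the identified set for $(\Psi_h)_{h\ge0}$ consists exactly of the collections*

$$
\Psi_h(x)=E[Z_h\mid G_\lambda(Y,W)=x],\qquad h\ge0,
$$

*as $\lambda$ ranges over all Borel functions into the simplex. If the share function is known to lie in a given class, the identified set is obtained by letting $\lambda$ range over that class.*

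By part (i), neither the sign restrictions nor any assumption about shares can be refuted. By part (ii), a share function is therefore an exactly identifying restriction. It turns the latent shock into an observed one, to which the results of KP on local projections apply. This contrasts with independence and non-Gaussianity, under which almost any function of the data qualifies as a shock (KP, Proposition 6).

Part (iii) says how to find the shock. Whenever the criterion is finite at $G_\lambda$, this function solves

$$
\max_{K\in\mathcal G}\;E\Big[\sum_j\lambda_j(Y,W)\log\partial_jK(Y,W)\Big]. \tag{4}
$$

The criterion is concave and the feasible set is convex. The program does not require $K(Y,W)$ to be uniform, to be independent of other shocks, or to have effects of the right sign. The solution has all three properties automatically.

The idea of the proof is as follows. Holding $U$ fixed and raising $x$ traces out a monotone path. Any candidate $K$ rises by at most one along the path, and the true $G$ rises by exactly one. Hence the share-weighted mean of $\partial_jK/\partial_jG$ is at most one. For two models with the same data and shares, this bound applies both to a ratio and to its reciprocal, so the ratio equals one. Existence is harder, because the paths must be built. I choose a distribution over paths by solving a dual program, and I recover $G$ as the value of a longest-path problem.

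**Example 2.** Let $Y\sim N(0,\Sigma)$, let $\mathcal C$ be the orthant, and let the shares be positive constants. Let $a>0$ maximize $\sum_j\lambda_j\log a_j-a'\Sigma a/2$. The first-order conditions are $a_j(\Sigma a)_j=\lambda_j$. So the linear shock $a'Y$ has unit variance, positive impact vector $\Sigma a$, and shares $\lambda$. By Proposition 1, every nonlinear sign-restricted model with these data and shares has $X=\Phi(a'Y)$, where $\Phi$ is the standard normal distribution function. ∎

### 3.2 Sensitivity

Shares will rarely be known exactly. The next result bounds the cost of getting them, or the data distribution, wrong.

**Proposition 2.** *Consider two sign-restricted models with the same generators $c_j$ and the same distribution of $W$. Denote their conditional densities, shares, and shock functions by $(f,\lambda,G)$ and $(\tilde f,\tilde\lambda,\tilde G)$. Then, under the first model,*

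$$
E\big[(\tilde G(Y,W)-X)^2\big]^{1/2}\le2H,\qquad
H^2\equiv E\Big[\sum_j\int\Big(\sqrt{\lambda_jf}-\sqrt{\tilde\lambda_j\tilde f}\Big)^2dy\Big].
$$

The constant does not depend on the dimension or on the degree of nonlinearity. By the Cauchy–Schwarz inequality, using $\tilde G$ in place of $X$ changes the covariance with any outcome by at most $2H$ times that outcome's standard deviation.

**Example 3.** KP (Example 3) consider $Y_1=\varepsilon+U$ and $Y_2=\gamma(\varepsilon-U)$, with independent standard normal shocks. They show that identification via non-Gaussianity fails however slightly nonlinear $\gamma$ is. If $\gamma$ is an increasing diffeomorphism, then $\varepsilon=(Y_1+\gamma^{-1}(Y_2))/2$, the model is sign-restricted, and both shares equal $1/2$. Equal shares therefore recover the shock for every such $\gamma$. ∎

## 4 Supply and demand

I now omit controls and consider a price $P$ and a quantity $Q$. They are driven by a demand shock $X$ and a supply shock $V$, which are independent and uniform on $(0,1)$. A *market* is a Borel map $\psi=(\psi_P,\psi_Q)$ with $(P,Q)=\psi(X,V)$ and the usual sign pattern:

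- $\psi_P$ is nondecreasing in $x$ and nonincreasing in $v$;
- $\psi_Q$ is nondecreasing in both arguments.

Varying $x$ traces out a supply curve, and varying $v$ traces out a demand curve. Condition (3) is not imposed, because it follows from this pattern.

Write $P_x,P_v,Q_x,Q_v$ for the partial derivatives of $\psi$. The *pass-through rate* is

$$
\rho\equiv\frac{-P_vQ_x}{P_xQ_v-P_vQ_x}. \tag{5}
$$

When the slopes $dQ/dP$ are finite, this is the slope of supply divided by the sum of the absolute slopes of supply and demand. That is the standard formula for the part of a small tax borne by buyers (Weyl and Fabinger, 2013).

**Proposition 3.** *(i) In any market in which $(P,Q)$ has a density, the denominator in (5) is almost surely positive, and $X$, $V$, and $\rho$ are almost surely functions of $(P,Q)$.*

*(ii) Let $f$ be any density on $\mathbb R^2$ and $\rho:\mathbb R^2\to[0,1]$ any Borel function. There exists a market in which $(P,Q)$ has density $f$ and the pass-through rate is almost surely $\rho(P,Q)$. Any two such markets coincide at almost every $(x,v)$.*

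In Leamer's linear analysis, the data leave one number undetermined, and fixing it identifies both slopes. In the nonparametric model they leave one function undetermined, and fixing it identifies both families of curves. For instance, knowing that supply is everywhere twice as elastic as demand identifies both curves at almost all shock values, with no instrument. That assumption is also consistent with every density.

## 5 Linear procedures and estimation

### 5.1 Interpretation of the conventional identified set

Return to the general model. Let $e\equiv Y-E[Y\mid W]$ be the innovation and $\Sigma\equiv\operatorname{Var}(e)$. A linear analysis of restrictions (2)–(3) reports the set of impact vectors

$$
\mathcal B\equiv\{b\in\mathcal C:\ c_j'\Sigma^{-1}b\ge0\text{ for all }j,\ \ b'\Sigma^{-1}b=1\}.
$$

Put $\xi_j\equiv c_j'\Sigma^{-1}e/(c_j'\Sigma^{-1}c_j)$, and consider the condition

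$$
E[\xi_j\mid e-c_j\xi_j,\,W]=0\quad\text{for all }j. \tag{6}
$$

For the orthant, (6) says that the mean of each innovation, given $W$ and the other innovations, is its linear projection on those innovations. The condition involves only observables. It holds for every cone if $e$ is normal and independent of $W$.

**Proposition 4.** *Consider a sign-restricted model in which $Y$ and $Z_h$ have finite variances and (6) holds. Let $\varepsilon=\alpha(X)$ have mean zero and unit variance, with $\alpha$ nondecreasing.*

*(i) $\operatorname{Cov}(Y,\varepsilon)=rb$ for some $b\in\mathcal B$ and $r\in(0,1]$.*

*(ii) If $E[Z_h\mid Y,W]=k_h'e+E[Z_h\mid W]$ for a constant vector $k_h$, then $\operatorname{Cov}(Z_h,\varepsilon)=rk_h'b$.*

*(iii) If $e$ is normal and independent of $W$, every $b\in\mathcal B$ arises in this way, with $\alpha=\Phi^{-1}$, from some sign-restricted model that generates the data.*

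These covariances are the local projection coefficients one would obtain if the shock were observed. Under the regularity conditions in Proposition 1 of KP, they are convex averages of marginal effects. So when the data follow a Gaussian VAR, allowing an arbitrarily nonlinear structural model does not enlarge the identified set for relative responses. It can lower their common scale $r$.

In a market, a weaker guarantee holds without condition (6). Say that supply slopes lie in $[\underline\sigma,\bar\sigma]$ if $\psi_Q-\underline\sigma\psi_P$ is nondecreasing and $\psi_Q-\bar\sigma\psi_P$ is nonincreasing in $x$. Say that absolute demand slopes lie in $[\underline\delta,\bar\delta]$ if $\psi_Q+\underline\delta\psi_P$ is nondecreasing and $\psi_Q+\bar\delta\psi_P$ is nonincreasing in $v$.

**Proposition 5.** *Consider a market with finite variances whose slopes lie in such intervals, with finite nonnegative endpoints. Then $\operatorname{Cov}(Q-\sigma P,\,Q+\delta P)=0$ for some $\sigma\in[\underline\sigma,\bar\sigma]$ and $\delta\in[\underline\delta,\bar\delta]$.*

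Thus Leamer's set of slope pairs always meets the range of the true slopes.

### 5.2 Estimating the shock

Given the shares, the sample version of (4) provides an estimator. Let $\mathcal K\subset\mathcal G$ be a fixed finite set of candidates, such as a grid of monotone policy rules, and let

$$
\hat G\in\arg\max_{K\in\mathcal K}\sum_{t=1}^T\sum_j\lambda_j(Y_t,W_t)\log\partial_jK(Y_t,W_t).
$$

For fixed $K$, define the loss and the log ratio

$$
d_t(K)\equiv E[(K(Y_t,W_t)-X_t)^2\mid W_t],\qquad
S_t(K)\equiv\sum_j\lambda_j\log\frac{\partial_jK}{\partial_jG},
$$

where $S_t$ is evaluated at $(Y_t,W_t)$.

**Proposition 6.** *Suppose a sign-restricted model with share function $\lambda$ and shock function $G$ holds at each date $t=1,\dots,T$, and $W_t$ determines $(Y_s,W_s)$ for all $s<t$. Then*

$$
E\Big[\frac1T\sum_td_t(\hat G)\Big]\le\frac{8\log|\mathcal K|}{T}+4\min_{K\in\mathcal K}\frac1T\sum_tE[-S_t(K)].
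$$

The last term is an approximation error, which vanishes if $G\in\mathcal K$. The bound has the form familiar from minimum complexity density estimation (Barron and Cover, 1991). Here only the equation for the shock has to be approximated, and no stationarity or mixing condition is needed.

## 6 Conclusion

When the restricted variables have a density and other shocks cannot mimic the sign pattern, sign restrictions have an exact nonparametric theory. Each share function yields one shock, every share function fits the data, and small errors in the shares have small consequences. Researchers can therefore state their beliefs in terms of quantities such as pass-through and report the implied responses, without committing to a functional form.

Two questions remain open. One is whether smooth densities and shares yield smooth structural functions. The other is which distributions admit simultaneous sign restrictions on several shocks in systems with more than two variables.

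## Appendix: Proofs

### A.1 Proof of Lemma 1

A function on $\mathbb R^n$ that is nondecreasing in each coordinate is differentiable Lebesgue-almost everywhere (Chabrillac and Crouzeix, 1987). Taking $n$ linearly independent generators as a basis, the same holds for $K(\cdot,w)$ when $K\in\mathcal G$. Since $Y$ has a conditional density, $K(\cdot,W)$ is almost surely differentiable at $Y$.

Because $\mathcal C$ contains no line, there are $n$ linearly independent linear functionals that are nonnegative on it. By (2), each is monotone along $x\mapsto\psi(x,W,U)$. So this map is almost surely differentiable at $X$, with derivative in $\mathcal C$.

For $K\in\mathcal G$, define the random function $F_K(x)\equiv K(\psi(x,W,U),W)$. It is nondecreasing with values in $[0,1]$. By the chain rule,

$$
F_K'(X)=\sum_j\theta_j\,\partial_jK(Y,W)\quad\text{almost surely.} \tag{7}
$$

Let $G(y,w)$ be the essential supremum of $X\,1\{y-Y\in\operatorname{int}\mathcal C\}$ under the conditional law given $W=w$. It is monotone in $y$ with respect to $\mathcal C$. It is jointly Borel, being a limit of conditional $L^k$ norms. So $G\in\mathcal G$.

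By (3), $G(Y,W)\le X$ almost surely. If $(x,y)$ lies in the support of the conditional law of $(X,Y)$, then $G(y+c,w)\ge x$ for every $c\in\operatorname{int}\mathcal C$. Since $G(\cdot,W)$ is almost surely continuous at $Y$, this gives $G(Y,W)\ge X$.

It follows that, almost surely, $F_G(x)=x$ for almost every $x$, and hence for every $x$ by monotonicity. Then (7) gives $\sum_j\Lambda_j=1$. Finally, two choices of $G$ agree almost everywhere on $\{f>0\}$. Their gradients agree at the Lebesgue density points of the set of agreement at which both are differentiable. ∎

### A.2 Auxiliary lemma

For $K\in\mathcal G$, let $R_j\equiv\partial_jK/\partial_jG$ where $\partial_jG>0$, and $R_j\equiv0$ elsewhere. Almost surely, $\lambda_j>0$ implies $\partial_jG>0$.

**Lemma 2.** *In a sign-restricted model, for every $K\in\mathcal G$,*

$$
E\Big[\sum_j\lambda_jR_j\Bigm|W\Big]\le1,\qquad
E[(K(Y,W)-X)^2\mid W]\le E\Big[\sum_j\lambda_j(1-R_j)_+^2\Bigm|W\Big].
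$$

*Proof.* By (7), $F_K'(X)\ge\sum_j\Lambda_jR_j$. Also $E[F_K'(X)\mid W,U]=\int_0^1F_K'\le1$. Since $R_j$ is a function of $(Y,W)$, iterated expectations give the first claim.

For every $x$, monotonicity gives $F_K(x)\ge\int_0^xF_K'$ and $1-F_K(x)\ge\int_x^1F_K'$. Hence

$$
\sup_x|F_K(x)-x|\le\int_0^1(1-F_K')_+\le E\Big[\sum_j\Lambda_j(1-R_j)_+\Bigm|W,U\Big].
$$

Square both sides, apply Jensen's inequality using $\sum_j\Lambda_j=1$, and take expectations given $W$. ∎

### A.3 Proof of Proposition 2

Condition on $W=w$, and let $\|\cdot\|$ be the $L^2$ norm over $(j,y)$. Let $R$ be the ratio in Lemma 2 for the first model with $K=\tilde G$. Let $\tilde R$ be the ratio for the second model with $K=G$. Put

$$
A_j=\sqrt{\lambda_jf},\quad B_j=\sqrt{\tilde\lambda_j\tilde f},\quad \bar A_j=A_j\sqrt{R_j},\quad \bar B_j=B_j\sqrt{\tilde R_j}.
$$

Then $\|A\|=\|B\|=1$, and Lemma 2 gives $\|\bar A\|,\|\bar B\|\le1$.

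Almost everywhere on $\{A_jB_j>0\}$, both derivatives are positive, so $R_j\tilde R_j=1$. Thus $\bar A_j\bar B_j=A_jB_j$ almost everywhere, and

$$
\|\bar A-\bar B\|^2\le2-2\langle A,B\rangle=\|A-B\|^2.
$$

Next,

$$
A_j(1-R_j)_+\le|A_j-B_j|+|\bar A_j-\bar B_j|.
$$

This is clear if $A_jB_j=0$ or $R_j\ge1$. Otherwise it follows from the identity $A_j(1-R_j)=A_j-B_j+\sqrt{R_j}(\bar B_j-\bar A_j)$.

Therefore $\|A(1-R)_+\|\le2\|A-B\|$. Apply the second part of Lemma 2 and average over $W$. ∎

### A.4 Proof of Proposition 1

Given part (i), part (ii) is the case $H=0$ of Proposition 2. Part (iii) follows from Lemma 2 and $\log R\le R-1$. Equality forces $R_j=1$ almost surely on $\{\lambda_j>0\}$, and then Lemma 2 gives $K(Y,W)=X$.

It remains to prove part (i). Steps 1–5 omit $W$ and $Z_h$. Put $f_j\equiv\lambda_jf$, so that $\sum_j\int f_j=1$. Choose $\ell\in\mathbb R^n$ with $\ell'c_j>0$ for all $j$, and rescale the generators so that $\ell'c_j=1$. Rescaling does not affect shares.

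**Step 1: paths and flows.** Let $\mathcal T$ be the set of maps $\tau:\mathbb R\to\mathbb R^N$ with nondecreasing coordinates, $\tau(0)=0$, and $\sum_j\tau_j(s)=s$. The coordinates are 1-Lipschitz, so $\mathcal T$ is compact under locally uniform convergence.

A *path* $\gamma$ is a pair $(y_0,\tau)\in\Gamma\equiv\ell^\perp\times\mathcal T$. Its position at $s$ is $\gamma(s)=y_0+\sum_jc_j\tau_j(s)$, so $\ell'\gamma(s)=s$. Let $\Pi$ be the set of Borel measures on $\Gamma$ with mass at most one. It is convex, and it is compact and metrizable in the vague topology. For $\pi\in\Pi$, define locally finite measures on $\mathbb R^n$ by

$$
J_j^\pi(A)\equiv\iint1\{\gamma(s)\in A\}\,\tau_j'(s)\,ds\,\pi(d\gamma).
$$

If $\chi$ is continuous with compact support, so is $\gamma\mapsto\int\chi(\gamma(s))\,d\tau_j(s)$. Hence $\pi\mapsto J_j^\pi$ is vaguely continuous. Let $m_j^\pi$ be the density of the absolutely continuous part of $J_j^\pi$. It is affine in $\pi$.

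A translate of a path is again a path, after shifting its parameter. For a path $\gamma$ and a continuous probability density $\eta$, let $\pi[\gamma,\eta]$ be the law of $\gamma-z$ when $z\sim\eta$. Its $j$th flow has density $y\mapsto\int\eta(\gamma(s)-y)\tau_j'(s)\,ds$. So for Borel $g\ge0$,

$$
\int g\,m_j^{\pi[\gamma,\eta]}\,dy=\int(g*\eta)(\gamma(s))\,\tau_j'(s)\,ds. \tag{8}
$$

Taking $\eta$ normal and $\tau_j(s)=s/N$ gives a measure $\pi^\circ$ whose flow densities are bounded away from zero on compact sets.

**Step 2: an optimal flow.** I claim that there is $\pi\in\Pi$ with $m_j^\pi>0$ almost everywhere on $\{f_j>0\}$ and

$$
\sum_j\int_{\{f_j>0\}}f_j\,\frac{m_j^{\pi'}}{m_j^\pi}\,dy\le1\quad\text{for all }\pi'\in\Pi. \tag{9}
$$

Let $f_j^k\equiv\min(f_j,k)1\{|y|\le k\}$ and $L_k(\pi)\equiv\sum_j\int f_j^k\log m_j^\pi$. This criterion is bounded above, and it is finite at $\pi^\circ$.

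It is also upper semicontinuous. Up to a constant, its $j$th term is minus the relative entropy of $f_j^k\,dy$ with respect to the restriction of $J_j^\pi$ to the closed ball of radius $k$. Relative entropy is weakly lower semicontinuous and decreasing in its second argument. If $\pi_i\to\pi$, the restricted measures have bounded mass, and each of their weak limit points is dominated by $J_j^\pi$.

So $L_k$ has a maximizer $\pi_k$. Write $m_j^k$ for its flow densities. For $\pi'\in\Pi$ and $0<\epsilon\le1/2$, comparison with $(1-\epsilon)\pi_k+\epsilon\pi'$ gives

$$
\sum_j\int f_j^k\,\frac1\epsilon\log\Big(1+\epsilon\Big(\frac{m_j^{\pi'}}{m_j^k}-1\Big)\Big)\le0.
$$

The factor multiplying $f_j^k$ is at least $-2$. Letting $\epsilon\downarrow0$, Fatou's lemma yields

$$
\sum_j\int f_j^k\,\frac{m_j^{\pi'}}{m_j^k}\le\sum_j\int f_j^k\le1. \tag{10}
$$

For $l\ge k$, use (10) at index $k$ with $\pi'=\pi_l$, and at index $l$ with $\pi'=\pi_k$. Since $f_j^k\le f_j^l$,

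$$
\sum_j\int f_j^k\Big(\frac{m_j^l}{m_j^k}+\frac{m_j^k}{m_j^l}-2\Big)\le2-2\sum_j\int f_j^k,
$$

and the right side tends to zero as $k\to\infty$. Thus $\log m_j^k$ is Cauchy in measure under $f_j^{k_0}dy$, for every $k_0$.

Along a subsequence, $m_j^k\to\bar m_j\in(0,\infty)$ almost everywhere on $\{f_j>0\}$, and $\pi_k\to\pi$ vaguely. For continuous $\chi\ge0$ with compact support, Fatou's lemma gives $\int\chi\,dJ_j^\pi\ge\int_{\{f_j>0\}}\chi\bar m_j$. So $m_j^\pi\ge\bar m_j$ almost everywhere on $\{f_j>0\}$. Applying Fatou's lemma to (10) now proves (9).

**Step 3: the shock function.** Write $m_j=m_j^\pi$. Let $g_j\equiv f_j/m_j$ on $\{f_j>0\}$, and $g_j\equiv0$ elsewhere. Taking $\pi'=\pi^\circ$ in (9) shows that $g_j$ is locally integrable.

Let $\eta_k$ be standard mollifiers and $g_j^k\equiv g_j*\eta_k$. These functions are continuous and converge to $g_j$ almost everywhere. By (8) and (9),

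$$
\sum_j\int g_j^k(\gamma(s))\,\tau_j'(s)\,ds\le1\quad\text{for every path }\gamma\text{ and every }k. \tag{11}
$$

Define

$$
G_k(y)\equiv\sup_{\tau\in\mathcal T}\sum_j\int_{-\infty}^0g_j^k\Big(y+\sum_ic_i\tau_i(s)\Big)\tau_j'(s)\,ds,\qquad G\equiv\limsup_kG_k.
$$

Each $G_k$ is lower semicontinuous, and by (11) it takes values in $[0,1]$. Appending a segment to a path that ends at $y$ shows that, for $r\ge0$,

$$
G_k(y+rc_j)\ge G_k(y)+\int_0^rg_j^k(y+sc_j)\,ds.
$$

Hence $G\in\mathcal G$. On almost every line parallel to $c_j$, Fatou's lemma gives the same inequality for $G$ and $g_j$. Differentiating,

$$
\partial_jG\ge g_j\quad\text{almost everywhere.} \tag{12}
$$

**Step 4: almost every path climbs continuously from zero to one.** Choose a Borel set $D$ of full Lebesgue measure on which $G$ is differentiable and to which the singular parts of the $J_j^\pi$ give no mass. Put

$$
\kappa_\gamma(s)\equiv1\{\gamma(s)\in D\}\sum_j\partial_jG(\gamma(s))\,\tau_j'(s).
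$$

The function $G\circ\gamma$ is nondecreasing with values in $[0,1]$. By the chain rule, its derivative is at least $\kappa_\gamma$ almost everywhere. So $\int\kappa_\gamma\le1$. Combining this with (12),

$$
1=\sum_j\int g_jm_j\le\sum_j\int(\partial_jG)\,m_j=\iint\kappa_\gamma\,ds\,\pi(d\gamma)\le\pi(\Gamma)\le1.
$$

Equality holds throughout. Therefore $\pi$ is a probability measure,

$$
(\partial_jG)\,m_j=f_j\quad\text{almost everywhere,} \tag{13}
$$

and $\int\kappa_\gamma=1$ for $\pi$-almost every path. Call such paths *regular*.

For any path, $G(\gamma(s))\ge\int_{-\infty}^s\kappa_\gamma$ and $1-G(\gamma(s))\ge\int_s^\infty\kappa_\gamma$. For a regular path both must be equalities, so

$$
G(\gamma(s))=\int_{-\infty}^s\kappa_\gamma\quad\text{for all }s. \tag{14}
$$

**Step 5: the model.** Let $U$ be a path drawn from $\pi$, independently of a uniform $X$. For regular $\gamma$, set

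$$
s_\gamma(x)\equiv\min\{s:G(\gamma(s))\ge x\},\qquad\psi(x,\gamma)\equiv\gamma(s_\gamma(x)).
$$

Condition (2) holds because $s_\gamma$ is increasing. By (14), $G(\psi(x,\gamma))=x$ for all $x\in(0,1)$. Since $G$ is monotone, (3) holds too.

Given $U=\gamma$, the variable $s_\gamma(X)$ has density $\kappa_\gamma$. So, almost surely, $\tau$ and $G\circ\gamma$ are differentiable at $s=s_\gamma(X)$, and $(G\circ\gamma)'(s)=\kappa_\gamma(s)>0$. The monotone function $s_\gamma$ is almost surely differentiable at $X$, and its derivative must then be $1/\kappa_\gamma(s)$. Thus one can take $\theta_j=\tau_j'(s)/\kappa_\gamma(s)$. With this choice, the variables $\Lambda_j=\theta_j\partial_jG(Y)$ sum to one.

For Borel $\chi\ge0$, (13) gives

$$
E[\chi(Y)\Lambda_j]=\iint1\{\gamma(s)\in D\}\,\chi(\gamma(s))\,\partial_jG(\gamma(s))\,\tau_j'(s)\,ds\,\pi(d\gamma)=\int\chi f_j.
$$

The first equality uses that the integrand vanishes wherever $\kappa_\gamma=0$. Summing over $j$ shows that $Y$ has density $f$. The display then says that $E[\Lambda_j\mid Y]=\lambda_j(Y)$.

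**Step 6: controls and outcomes.** Apply the construction to $f_j(\cdot,w)=\lambda_j(\cdot,w)f(\cdot\mid w)$ for each $w$. Only measurability in $w$ needs checking.

Steps 3–5 use just two properties of $\pi$: the $g_j$ are locally integrable, and (11) holds. Differentiation of measures gives a version of $m_j^\pi(y)$ that is jointly Borel in $(\pi,y)$. The integrals in (11) and in the definition of $G_k$ are lower semicontinuous in the path, so in both places a countable dense set of paths suffices. The pairs $(w,\pi)$ with the two properties therefore form a Borel set, and by Step 2 its $w$-sections are nonempty.

By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), such a set admits a universally measurable selection $w\mapsto\pi_w$. This selection is Borel outside a null set of $w$, and the resulting $G$ and $\psi$ are jointly Borel. Draw the path from $\pi_W$, with $X$ independent of $W$ and the path.

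Finally, add an independent uniform variable to $U$. Use it to draw $(Z_h)_{h\ge0}$ from its conditional distribution given $(Y,W)$. ∎

### A.5 Proof of Proposition 3

**Part (i).** Suppose $x'\le x$. If $v'\ge v$, price is no higher at $(x',v')$ than at $(x,v)$. If $v'\le v$, quantity is no higher. So a market is a sign-restricted model for $X$, with $Y=(P,Q)$ and $\mathcal C$ the orthant. In the same way it is a sign-restricted model for $V$, with $Y=(-P,Q)$.

By Lemma 1, $(X,V)=(G,G^*)(P,Q)$ almost surely, for monotone functions $G$ and $G^*$. By the chain rule, the Jacobian of $(G,G^*)$ is almost surely the inverse of the Jacobian of $\psi$. The determinant $\Delta=P_xQ_v-P_vQ_x$ is therefore nonzero, and the sign pattern makes it positive. Since $\rho$ is a function of $(X,V)$, part (i) follows.

**Uniqueness.** Inverting the Jacobian shows that the shares of the demand shock are $(P_xQ_v,-P_vQ_x)/\Delta=(1-\rho,\rho)$. Those of the supply shock are $(\rho,1-\rho)$. By Proposition 1(ii), $f$ and $\rho$ determine both shocks as functions of $(P,Q)$. They thus determine the law of $(X,V,P,Q)$, and hence $\psi$ almost everywhere.

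**Existence.** Apply Section A.4 with $\lambda=(1-\rho,\rho)$ and $\ell=(1,1)'$, obtaining a probability measure $\pi$. The task is to replace its paths with an ordered family that has the same flows.

A path is determined by the 1-Lipschitz function $\zeta(s)=\gamma_2(s)-\gamma_1(s)$. Let $\zeta_v(s)$ be the $v$-quantile of $\zeta(s)$ under $\pi$. It is 1-Lipschitz in $s$, so it defines a path $\gamma_v$, and it is nondecreasing in $v$.

Let $\chi(s,z)$ be smooth with compact support, in the coordinates $s=p+q$ and $z=q-p$. Put $\bar\chi(s,z)=\int_{-\infty}^z\chi(s,r)\,dr$. Then

$$
\int\chi\,d(J_1^\pi+J_2^\pi)=\int E_\pi[\chi(s,\zeta(s))]\,ds,
$$

$$
\int\chi\,d(J_2^\pi-J_1^\pi)=E_\pi\int\chi(s,\zeta(s))\zeta'(s)\,ds=-\int E_\pi[(\partial_s\bar\chi)(s,\zeta(s))]\,ds.
$$

The flows thus depend only on the marginal laws of $\zeta(s)$. So the law of $\gamma_V$, with $V$ uniform, has the same flows as $\pi$. Steps 3–5 apply to it and yield $\psi(x,v)=\gamma_v(s_{\gamma_v}(x))$, defined for almost every $v$, with the required density and shares.

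It remains to check monotonicity in $v$. Let $v<v'$ index regular paths. Write $\psi(x,v)=\gamma_v(s)=(p,q)$ and $\psi(x,v')=\gamma_{v'}(s')=(p',q')$. At any common parameter value, $\gamma_{v'}$ has weakly lower price and weakly higher quantity than $\gamma_v$.

Suppose $p'>p$. Then at some $s''\in[s,s')$ the path $\gamma_{v'}$ has price $p$ and quantity at least $q$. There $G\ge G(p,q)=x$, contradicting the minimality of $s'$. Likewise, if $q>q'$, then at some $s''\in[s',s)$ the path $\gamma_v$ has quantity $q'$ and price at least $p'$, contradicting the minimality of $s$. So $p'\le p$ and $q'\ge q$.

Extend $\psi$ to the remaining $v$ by limits from the right. The result is a market. Its demand shares are $(1-\rho,\rho)$, so its pass-through rate is $\rho$. ∎

### A.6 Proof of Proposition 4

Let $X'$ be an independent copy of $X$, and put $\beta=\operatorname{Cov}(Y,\varepsilon)=\operatorname{Cov}(e,\varepsilon)$. Then

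$$
2\beta=E\big[(\alpha(X)-\alpha(X'))(\psi(X,W,U)-\psi(X',W,U))\big].
$$

The integrand lies in $\mathcal C$, so $\beta\in\mathcal C$. If $\beta=0$, the integrand vanishes almost surely, because $\mathcal C$ contains no line. Since $\alpha$ takes different values near 0 and near 1, (2) then makes $\psi$ constant in $x$. This contradicts $\sum_j\Lambda_j=1$.

Given $(e-c_j\xi_j,W)$, the variable $\varepsilon=\alpha(G(Y,W))$ is a nondecreasing function of $\xi_j$, which has conditional mean zero by (6). So $E[\xi_j\varepsilon]\ge0$, that is, $c_j'\Sigma^{-1}\beta\ge0$. Also $r^2\equiv\beta'\Sigma^{-1}\beta$ is the $R^2$ of a regression of $\varepsilon$ on $e$, so $r\le1$. This proves (i).

Part (ii) holds because $\varepsilon$ is a function of $(Y,W)$ and is independent of $W$.

For (iii), put $\varepsilon=b'\Sigma^{-1}e$, $X=\Phi(\varepsilon)$, and $U=e-b\varepsilon$. Then $X$ is independent of $(W,U)$, and $Y=E[Y\mid W]+b\Phi^{-1}(X)+U$. Condition (2) follows from $b\in\mathcal C$, and (3) from $c_j'\Sigma^{-1}b\ge0$. Outcomes are added as in Step 6. ∎

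### A.7 Proof of Proposition 5

Two square-integrable nondecreasing functions of independent random variables have nonnegative covariance (Harris, 1960).

Both $Q-\underline\sigma P$ and $Q+\underline\delta P$ are nondecreasing in $(X,V)$, so the covariance in the proposition is nonnegative at $(\underline\sigma,\underline\delta)$. Both $\bar\sigma P-Q$ and $Q+\bar\delta P$ are nondecreasing in $(X,-V)$, so it is nonpositive at $(\bar\sigma,\bar\delta)$. By continuity, it vanishes somewhere on the segment between these points. ∎

### A.8 Proof of Proposition 6

Fix $K\in\mathcal K$. By Jensen's inequality,

$$
e^{S_t(K)/2}\le\sum_j\lambda_j\sqrt{R_j}=\frac12\sum_j\lambda_j\big\{1+R_j-(1-\sqrt{R_j})^2\big\}.
$$

Since $(1-R)_+^2\le4(1-\sqrt R)^2$, Lemma 2 gives

$$
E[e^{S_t(K)/2}\mid W_t]\le1-d_t(K)/8\le e^{-d_t(K)/8}.
$$

Iterating over $t$, the variable $M(K)\equiv\exp\sum_t\{S_t(K)/2+d_t(K)/8\}$ has mean at most one. The estimator maximizes $\sum_tS_t$, so for every $K\in\mathcal K$ with finite approximation error,

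$$
\frac18\sum_td_t(\hat G)\le\log\sum_{K'\in\mathcal K}M(K')-\frac12\sum_tS_t(K).
$$

By Jensen's inequality, the logarithm has mean at most $\log|\mathcal K|$. Take expectations and multiply by $8/T$. ∎
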